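# A Finite-Window Folk Theorem for Nondegenerate Linear-Quadratic Games with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite-horizon linear-quadratic game with unknown dynamics, the players feed back a finite window of past inputs and outputs in place of the state. We ask which state-feedback gains are sustained by the stationary linear feedback Nash equilibria (FNEs) of this game. We assume a controllable system, exact data, and explicit nondegeneracy conditions, which hold for almost every game with positive definite weights and a common discount factor. Consider a gain with finite costs and nonresonant closed-loop eigenvalues. If the discount factors differ, it is always sustained. If they are equal, it is sustained exactly when it passes an eigenvector rank test. A window of length $4(N+1)n+m+6$ suffices for $N$ players, $n$ states and $m$ inputs. Under these assumptions, almost every finite-cost gain is therefore an equilibrium outcome, however impatient the players are. We also prove that an FNE with an invertible stage matrix is a state feedback, and that two equally patient players never reach an exactly efficient compromise. An example shows that three players can.

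**Key words.** linear-quadratic games, unknown dynamics, feedback Nash equilibrium, bounded recall, folk theorem, pole placement

## 1. Introduction

The feedback Nash equilibrium (FNE) is the standard solution concept for linear-quadratic (LQ) dynamic games [3]. Over an infinite horizon, stationary linear FNEs correspond to stabilizing solutions of coupled algebraic Riccati equations [17]. Recent work computes them iteratively [18], relates them to finite-horizon equilibria [11, 20], and studies their multiplicity in scalar games [6]. There are as many equations as unknowns, so one expects isolated solutions, although symmetry can produce infinitely many [11].

Huang, Yang, Cao and Mei [10] introduced a game in which neither the system matrices nor the state are known. The players hold offline input/output data, and in the infinite-horizon game each player applies a linear function of the last $T_{\rm ini}$ inputs and outputs. For finite horizons, [10] shows that the games with known and unknown dynamics have the same FNEs. For the infinite horizon, it recovers one state-feedback FNE under convergence assumptions. This leaves open what the other equilibria are. The window determines the state, but it also records who did what, and the players may react to that record.

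Memory is known to create equilibria in other settings. The informationally nonunique equilibria of LQ games [3] are in general not subgame perfect. Trigger strategies [21] and the classical folk theorem [9] use discontinuous punishments. The closest precedents are the bounded-recall folk theorems for repeated games [2, 14], which use nonlinear strategies and patient players. Continuous reactions in two-player repeated games are studied in [8, 13], and [12] shows how restrictive short reactive memory can be. None of these results applies to the game of [10]. There, a single linear map must prescribe both the desired behavior and all punishments, and the memory is the given data window.

This paper makes three contributions.

1. For nondegenerate games, we give a necessary and sufficient condition for a finite-cost gain with nonresonant eigenvalues to be sustained by an FNE. The required window length is linear in the state dimension and independent of the discount factors.
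2. We prove that almost every finite-cost gain of a nondegenerate game meets this condition. With a common discount factor, almost every game with positive definite weights is nondegenerate. For such games the finite-horizon equivalence does not extend to the infinite horizon, and FNEs exist without any hypothesis on the coupled Riccati equations.
3. Without nondegeneracy, we prove that every FNE that is not a state feedback violates the stationary version of the invertibility condition of [10]. We also prove that two players with a common discount factor cannot reach an exactly efficient compromise.

Section 2 describes the game. Section 3 contains the characterization and the folk theorem, and Section 4 treats invertibility and efficiency. Section 5 gives two examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Linear-Quadratic Discrete-time Dynamic Game

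Consider $N\ge2$ players and the system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{2.1}$$

where $x_t\in\mathbb R^n$, $n\ge1$, and $u_t=\operatorname{col}(u_t^1,\dots,u_t^N)\in\mathbb R^m$. Player $i$ chooses $u_t^i\in\mathbb R^{m_i}$, $m_i\ge1$, to minimize

$$J^i=\frac12\sum_{t\ge0}\delta_i^t\Big[y_t^\top Q^iy_t+\sum_j(u_t^j)^\top R^{ij}u_t^j\Big],\qquad 0<\delta_i\le1. \tag{2.2}$$

Let $e_k$ be the $k$th unit vector of $\mathbb R^m$, and let $i(k)$ be the player who owns coordinate $k$. Put

$$\bar\delta=\max_i\delta_i,\qquad R^i=\operatorname{diag}(R^{i1},\dots,R^{iN}),\qquad W_i=[C\ D]^\top Q^i[C\ D]+\operatorname{diag}(0,R^i).$$

A *trajectory* is a sequence $\tau_t=\operatorname{col}(x_t,u_t)$, $t\ge0$, that obeys (2.1).

**Assumption 2.1.**

1. $(A,B)$ is controllable and $(C,A)$ is observable.
2. $Q^i\succeq0$, $R^{ij}\succeq0$, $R^{ii}\succ0$, and for each $i$ only the zero trajectory has $J^i=0$.
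3. The offline data are exact, and their Hankel matrix of some depth $\ell$ greater than the lag of the system has rank $m\ell+n$.

Part 2 follows from part 1 if all weights are positive definite. Under part 3, the columns of the Hankel matrix span all input/output trajectories of length $\ell$ and determine (2.1) up to a change of state basis [15]. Our conditions do not depend on that basis, so they can be checked from the data and the cost parameters.

Let $\mathcal H$ be the space of trajectories for which $\bar\delta^{t/2}\tau_t$ decays geometrically, and let $\mathcal H_0$ be the subspace with $x_0=0$. Each player has the inner product

$$\langle\sigma,\tau\rangle_i=\sum_{t\ge0}\delta_i^t\sigma_t^\top W_i\tau_t,$$

which we extend bilinearly to complex trajectories. A gain $K\in\mathbb R^{m\times n}$ is *admissible* if $\sqrt{\bar\delta}(A+BK)$ is Schur stable.

The vectors $\tau_0$ that begin a zero-cost path of length $T$ form a subspace that decreases with $T$. Its limit consists of vectors that begin an infinite zero-cost path, so the limit is zero. Hence there are $c$ and $T$ such that every trajectory satisfies

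$$|\tau_t|^2\le c\sum_{s=t}^{t+T}\tau_s^\top W_i\tau_s. \tag{2.3}$$

In particular, a gain is admissible exactly when it gives all players finite costs from every state.

Suppose that player $i$ controlled all $m$ inputs. By controllability and (2.3), this ordinary LQ problem has a value matrix $P_i\succ0$ and an optimal gain $K_i$, which we call her *solo gain*. With $A_i=A+BK_i$, the matrix $\sqrt{\delta_i}A_i$ is Schur stable. The Bellman equation reads

$$W_i+\delta_i[A\ B]^\top P_i[A\ B]=[I\ 0]^\top P_i[I\ 0]+[-K_i\ I]^\top\Omega_i[-K_i\ I],\qquad\Omega_i\succ0. \tag{2.4}$$

Summing it along $\tau,\tau'\in\mathcal H$ gives

$$\langle\tau,\tau'\rangle_i=x_0^\top P_ix_0'+\sum_t\delta_i^t(u_t-K_ix_t)^\top\Omega_i(u_t'-K_ix_t'). \tag{2.5}$$

If $K_i$ is admissible, it follows that a trajectory in $\mathcal H$ is $i$-orthogonal to $\mathcal H_0$ exactly when $K_i$ generates it.

### 2.2. Data Windows and Basic Lemmas

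Let $T_{\rm ini}$ be at least the lag. The *window*

$$U_t=\operatorname{col}(u_{t-1},\dots,u_{t-T_{\rm ini}},y_{t-1},\dots,y_{t-T_{\rm ini}})$$

determines $x_{t-T_{\rm ini}},\dots,x_t$ linearly. On the space of windows consistent with (2.1), it obeys a linear recursion $U_{t+1}=\mathsf AU_t+\mathsf Bu_t$. A profile $u_t=\mathsf KU_t$ is *admissible* if all costs are finite from every initial window. By (2.3), this means that $\sqrt{\bar\delta}(\mathsf A+\mathsf{BK})$ is Schur stable. We call the trajectories of a profile its *plays*.

**Definition 2.2.** An admissible profile $\mathsf K$ is an *FNE* if, from every initial window, no player can lower her cost by another input sequence while the others follow $\mathsf K$. It *sustains* a gain $K_0$ if $\mathsf KU_t=K_0x_t$ whenever $U_t$ was produced by the law $u=K_0x$.

An FNE is subgame perfect, since every history leads to some window. Let $\sigma_k$ be the trajectory that starts from the zero window, applies $u_0=e_k$, and then follows $\mathsf K$.

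**Lemma 2.3.** *Under Assumption 2.1, the following are equivalent for an admissible $\mathsf K$.*

- *(a) $\mathsf K$ is an FNE.*
- *(b) No player gains, from any window, by another stationary linear window strategy.*
- *(c) $\langle\sigma_k,\tau\rangle_{i(k)}=0$ for every $k$ and every play $\tau$.*

Condition (b) is the definition used in [10], so the two notions agree on admissible profiles.

**Lemma 2.4.** *Suppose that Assumption 2.1 holds and the discount factors are equal. Let $\tau$ be a real or complex play of an FNE. If the functionals $\langle\cdot,\tau\rangle_i$ on $\mathcal H_0$ equal $c_i\psi$ for one functional $\psi$ and nonzero scalars $c_1,\dots,c_N$, then $\psi=0$.*

*Proof.* See Appendix A for both lemmas.

## 3. Sustainable Gains in the Unknown-dynamics Game

Call a list $z_1,z_2,\dots$ of complex numbers *nonresonant* if its entries are nonzero and $\delta_iz_k\ne\delta_jz_l$ for all $i,j$ and all $k\ne l$. With a common discount factor, this says that the entries are distinct and nonzero.

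Let the $m$ columns of $Y_0$ be a basis of $\ker[A\ B]$. Put $\Lambda_i=[0\ I]W_iY_0$, and let $\Lambda$ be the matrix whose $k$th row is the $k$th row of $\Lambda_{i(k)}$.

**Assumption 3.1 (nondegeneracy).**

1. The solo gains $K_1,\dots,K_N$ are admissible.
2. The $Nn$ eigenvalues of $A_1,\dots,A_N$ are nonresonant.
3. $\Lambda$ is invertible, and no two of $\Lambda_1,\dots,\Lambda_N$ are proportional.

Part 1 is automatic for a common discount factor. If $D=0$ and $A$ is invertible, we may take $\Lambda_i=R^i$, and part 3 says that no two $R^i$ are proportional.

An admissible gain $K_0$, with $A_0=A+BK_0$, is *regular* if the $(N+1)n$ eigenvalues of $A_0,\dots,A_N$ are nonresonant. Let $\frac12x_0^\top S_ix_0$ be the cost of player $i$ under $K_0$, and define

$$E_i=R^iK_0+D^\top Q^i(C+DK_0)+\delta_iB^\top S_iA_0 .$$

Thus $E_ix$ is her marginal cost, at state $x$, of a one-stage change in the whole input vector.

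**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold. Let $K_0$ be a regular gain, and put $L=4(N+1)n+m+6$. The following are equivalent.*

- *(a) For some window length, an FNE sustains $K_0$.*
- *(b) The discount factors are not all equal, or*

$$\operatorname{rank}[E_1\eta,\dots,E_N\eta]\ge2\quad\text{for every eigenvector }\eta\in\mathbb C^n\text{ of }A_0. \tag{3.1}$$

- *(c) There are $\Gamma_1,\dots,\Gamma_L\in\mathbb R^{m\times m}$ such that, for every $T_{\rm ini}\ge L$, the following profile is an FNE:*

$$u_t=K_0x_t+\sum_{s=1}^L\Gamma_s(u_{t-s}-K_0x_{t-s}). \tag{3.2}$$

*Proof.* See Appendix B.

The states in (3.2) are read from the window. The players follow $K_0$ and react linearly to the departures from it in the last $L$ stages.

In the known-dynamics game, $K_0$ is an FNE only if the $i$th block row of $E_i$ vanishes for every $i$. The window replaces these $mn$ equations by the open condition (b). The next theorem shows how little that condition excludes.

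**Theorem 3.3 (folk theorem).**

1. *Under Assumptions 2.1 and 3.1, the regular gains satisfying (b) form an open subset of the admissible gains, and its complement in them has measure zero. Hence, for $T_{\rm ini}\ge L$, almost every admissible gain is sustained and the game has a continuum of FNEs.*
2. *Fix the dimensions and the discount factors. Outside a proper algebraic set of parameters $(A,B,C,D,Q^i,R^{ij})$, Assumption 2.1 implies parts 2 and 3 of Assumption 3.1. The same holds within the family $D=0$.*

*Proof.* See Appendix C.

The construction of (3.2) has three steps.

1. We form a shift-invariant space containing the trajectories of $K_0$ and of all solo gains. As in Abreu's penal codes [1], each deviation is answered by another path from this space. Lyapunov equations determine that path, and the presence of the solo trajectories makes it start at the correct state.
2. The filter that selects the path must forget everything older than the window. This requires a certain matrix to be nilpotent, which is the main difficulty.
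3. We add modes for which the rescaled characteristic polynomial of that matrix vanishes identically and has a surjective derivative. The implicit function theorem then gives exact nilpotency. Linearizing at such a degenerate point is Wang's idea from output-feedback pole placement [22]; see also [19].

**Remark 3.4.** If the initial data were not produced by $K_0$, then (3.2) reacts to departures that precede the game. The players may instead drop the terms with $t-s<0$. Since $A_0$ is invertible, this amounts to using the window that $K_0$ would have produced before reaching $x_0$. The resulting profile is subgame perfect and is stationary from stage $L$ on. Its outcome is $u_t=K_0x_t$ for all initial data.

**Remark 3.5.** Assumption 3.1 excludes symmetric games, and games with $D=0$ and some $R^{ij}=0$. We make no claim of a folk theorem for them. The proof gives no bound on the size of the $\Gamma_s$. If $\bar\delta<1$, the punishments have finite costs but need not tend to zero.

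## 4. Invertibility and Efficiency of the Equilibria

For an FNE, define the stage matrix $H$ by $H_{kl}=\langle\sigma_k,\sigma_l\rangle_{i(k)}$. It is the coefficient of the current input in the players' stacked first-order conditions. It is thus the stationary counterpart of the matrix $\tilde H_t$ whose invertibility is assumed in the algorithms of [10].

**Theorem 4.1.** *Suppose that Assumption 2.1 holds. If an FNE $\mathsf K$ has $\det H\ne0$, then $\mathsf KU_t=Kx_t$ for an FNE $K$ of the known-dynamics game.*

*Proof.* See Appendix D.

The proof removes the memory one stage at a time, as Bhaskar, Mailath and Morris [4] do for sequential games. Over a finite horizon, the stage matrices are computed backward from the terminal cost. Over an infinite horizon, $H$ is determined together with the equilibrium, and the equilibrium itself can make it singular.

Under the assumptions of Theorem 3.3, the costs of any admissible gain can be approximated by equilibrium costs. Exact efficiency can nevertheless be impossible.

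**Theorem 4.2.** *Suppose that Assumption 2.1 holds and the discount factors are equal. For every window length, the following hold.*

1. *Let $N=2$ and $\omega_1,\omega_2>0$. If a play of an FNE minimizes $\omega_1J^1+\omega_2J^2$ among the trajectories with its initial state, then it minimizes $J^1$ and $J^2$ separately.*
2. *If all players have the same cost, then $u_t=K_1x_t$ is the only FNE.*

*Proof.* See Appendix D.

Part 1 is a dynamic relative of Dubey's inefficiency theorem for smooth games [7]. Part 2 shows that the folk theorem needs some nondegeneracy assumption.

## 5. Examples and Further Analysis

**Example 5.1 (a new equilibrium with a window of length one).** Let $\delta_1=\delta_2=1$ and

$$x_{t+1}=4.4x_t+u_t^1+u_t^2,\qquad y_t=x_t,\qquad J^i=\tfrac12\sum_t\big[6.23y_t^2+(u_t^i)^2\big].$$

Put $s_t=u_{t-1}^1-u_{t-1}^2$, and consider

$$u_t^1=-2.1x_t+\tfrac14s_t,\qquad u_t^2=-2.1x_t-\tfrac14s_t.$$

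Then $x_{t+1}=x_t/5$ and $s_{t+1}=s_t/2$. In the coordinates $(x,s)$, the value matrix of player 1 is

$$\mathsf P_1=\frac1{12}\begin{bmatrix}133&-7\\-7&1\end{bmatrix}.$$

Her first-order condition $u_t^1+[1\ \ 1]\mathsf P_1\operatorname{col}(x_{t+1},s_{t+1})=0$ holds identically. Player 2 is symmetric, so the profile is an FNE by Lemma 2.3.

The sustained gain is not an FNE of the known-dynamics game, since $-2.1+\frac15\cdot\frac{133}{12}\ne0$. All four entries of $H$ equal $11$, in agreement with Theorem 4.1. This game violates Assumption 3.1, so new equilibria also occur outside that assumption.

**Example 5.2 (exact efficiency with three players).** Let $x_{t+1}=x_t+u_t^1+u_t^2+u_t^3$ and $y_t=x_t$. Take $\delta_i=1$, $Q^i=i$, $R^{ii}=2$, and $R^{ij}=1$ for $j\ne i$. Let $K_0$ minimize $J^1+J^2+J^3$.

The scalars $A_0,A_1,A_2,A_3$ are the stable roots of $z+1/z=6.5$, $4.5$, $7$ and $9.5$, respectively. Hence Assumption 3.1 holds and $K_0$ is regular. We have $K_0=\kappa\mathbf 1$ with $\kappa\ne0$, and $E_i$ equals $\kappa e_i$ plus a multiple of $\mathbf 1$. Therefore (3.1) holds, and the social optimum is sustained exactly for every $T_{\rm ini}\ge25$.

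## 6. Conclusion

In a nondegenerate infinite-horizon LQ game, feeding back a sufficiently long data window allows almost every admissible gain to be sustained by a stationary linear FNE. For regular gains, the only obstruction is the rank test (3.1), and it applies only when all discount factors are equal. A method that returns a state-feedback FNE from data therefore selects from a much larger set of equilibria, and an invertible stage matrix enforces that selection. Degenerate games, bounds on the punishment gains, and noisy data are not settled here.

## Appendix A. Proofs of Lemmas 2.3 and 2.4

**Lemma 2.3.** Let $\tau(U)$ be the play from $U$, and write $U^\top\mathsf P_iU=\langle\tau(U),\tau(U)\rangle_i$. Put $\sigma(\varepsilon)=\sum_k\varepsilon_k\sigma_k$. Suppose that $u_t=\mathsf KU_t+\varepsilon_t$, with $\varepsilon_t$ supported on the coordinates of player $i$. Applying $u_t$ and then returning to $\mathsf K$ produces $\tau(U_t)+\sigma(\varepsilon_t)$. Hence

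$$\begin{bmatrix}x_t\\u_t\end{bmatrix}^{\!\top}\!W_i\begin{bmatrix}x_t\\u_t\end{bmatrix}+\delta_iU_{t+1}^\top\mathsf P_iU_{t+1}-U_t^\top\mathsf P_iU_t=2\langle\sigma(\varepsilon_t),\tau(U_t)\rangle_i+\langle\sigma(\varepsilon_t),\sigma(\varepsilon_t)\rangle_i.$$

Under (c), the right side is nonnegative. If the deviation has finite cost, then $\delta_i^t|U_t|^2\to0$ by (2.3). Summing with weights $\delta_i^t$ proves (a). Clearly (a) implies (b).

If (c) fails for player $i$, let $\varepsilon_t$ minimize the right side. The minimizer is linear in $U_t$. The minimum is nonpositive, and it is negative at some window. Summing from that window and using $\mathsf P_i\succeq0$ shows that (b) fails. ∎

**Lemma 2.4.** Precede any $\sigma\in\mathcal H_0$ by the zero window, and put $\varepsilon_t=u_t-\mathsf KU_t$ along it. Then $\sigma=\sum_{t,k}\varepsilon_{t,k}\sigma_k^{(t)}$, where $\sigma_k^{(t)}$ is $\sigma_k$ delayed by $t$ stages. The sum converges in the discounted $\ell^2$ norm. Every tail of $\tau$ is a play, so Lemma 2.3 gives $\langle\sigma_k^{(t)},\tau\rangle_{i(k)}=0$. Thus $\psi$ vanishes on every term. ∎

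## Appendix B. Proof of Theorem 3.2

### B.1. Necessity

Clearly (c) implies (a). Let $\tau$ be the trajectory of $K_0$ from $\eta$, and let $\sigma=(x_t,u_t)_t\in\mathcal H_0$. Telescoping $\delta_i^tx_t^\top S_iA_0^t\eta$ gives

$$\langle\sigma,\tau\rangle_i=\sum_t\delta_i^t(u_t-K_0x_t)^\top E_iA_0^t\eta. \tag{B.1}$$

Let $\eta$ be an eigenvector of $A_0$. If $E_i\eta=0$, then $K_i$ generates $\tau$ by (2.5), which contradicts regularity. So every $E_i\eta$ is nonzero.

Now suppose that (a) holds and (b) fails at $\eta$. Since $A_0$ is invertible, $\tau$ is a play. By (B.1), the functionals $\langle\cdot,\tau\rangle_i$ on $\mathcal H_0$ are nonzero and proportional. This contradicts Lemma 2.4.

The rest of this appendix proves that (b) implies (c).

### B.2. Modes

Multiplying all signals by $\bar\delta^{t/2}$ preserves the hypotheses and the form of (3.2), so we assume $\bar\delta=1$. Label the players so that $\delta_1=\min_i\delta_i$ and $\delta_2=1$. Then $\delta_1=1$ exactly when all discount factors are equal. Order the input coordinates so that $i(1)=1$ and $i(2)=2$.

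By Brunovský's theorem [5], there are integers $n_l\ge0$ with $n_1+\dots+n_m=n$ and a substitution $u_t=K_{\rm b}x_t+Gv_t$, with $G$ invertible, that has the following property. In a suitable basis, the state lists the last $n_l$ values of the $l$th component of $v$, for each $l$. In terms of the delay $\lambda$, we have $\operatorname{col}(x,u)=M(\lambda)v$. Here $M$ is a polynomial matrix, its $l$th column has degree at most $n_l$, and $M(0)=\operatorname{col}(0,G)$. For every gain $K$,

$$\det\big([-K\ I]M(\lambda)\big)=\det G\,\det\big(I-\lambda(A+BK)\big). \tag{B.2}$$

Put $O_j=[-K_j\ I]M$ for $0\le j\le N$. Since $\lambda[A\ B]M=[I\ 0]M$, identity (2.4) gives

$$\Phi_i(\lambda):=M(\delta_i/\lambda)^\top W_iM(\lambda)=O_i(\delta_i/\lambda)^\top\Omega_iO_i(\lambda). \tag{B.3}$$

We identify a trajectory in $\mathcal H_0$ with $\theta(\lambda)=\sum_tv_t\lambda^t$. Its first input is $G\theta(0)$. A *mode* with *pole* $\mu$, $|\mu|>1$, and direction $w_\mu\ne0$ is the complex trajectory $\mu^{-t}M(\mu)w_\mu$. Its $i$-inner product with $\theta$ is

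$$\theta(\delta_i/\mu)^\top g_i(\mu),\qquad g_i(\mu):=\Phi_i(\mu)w_\mu. \tag{B.4}$$

The trajectories of each $K_j$ are spanned by $n$ modes. Their poles, which we call the poles of $K_j$, are the reciprocals of the eigenvalues of $A_j$. We call these $r=(N+1)n$ modes *fixed* and write $\mathcal F$ for their set of poles.

By (B.2) and (B.3), the zeros of $\det\Phi_i$ in $|\lambda|>1$ are simple and are the poles of $K_i$. At these poles $g_i=0$. At a pole of $K_1$, the matrices $\Phi_1$ and $\Phi_2$ have ranks $m-1$ and $m$. They are therefore nonproportional for all but finitely many $\lambda$. At a pole of $K_0$ with eigenvector $\eta$, comparing (B.1) with (B.4) gives

$$g_i(\mu)=O_0(\delta_i/\mu)^\top E_i\eta,\qquad\det O_0(\delta_i/\mu)\ne0. \tag{B.5}$$

Call $\mu\in\mathcal F$ *tied* if $\delta_1=1$ and $g_1(\mu),g_2(\mu)$ are nonzero and parallel. Write $g^\perp=\{v\in\mathbb C^m:v^\top g=0\}$. Then

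$$\text{each tied }\mu\text{ has some }j\ge3\text{ with }g_j(\mu)^\perp\not\subset g_2(\mu)^\perp. \tag{B.6}$$

For a pole of $K_0$, this follows from (3.1) and (B.5). For a pole of $K_j$ with $j\ge1$, we have $g_j=0$, which forces $j\ge3$ and gives (B.6).

Let $\mathcal N$ be the $m$-dimensional space of trajectories supported at $t=0$. Its elements have the form $Y_0\varrho$, and a trajectory $\theta\in\mathcal H_0$ with first input $u_0$ satisfies

$$\langle\theta,Y_0\varrho\rangle_i=u_0^\top\Lambda_i\varrho. \tag{B.7}$$

If $\Lambda_i\varrho=0$, then $K_i$ generates $Y_0\varrho$. Since $A_i$ is invertible, this forces $\varrho=0$. Thus every $\Lambda_i$ is invertible.

### B.3. A subsystem with one input

A rational vector $h$ has *order at most $j$* if $h_l=O(\lambda^{j-n_l})$ at infinity for every $l$. Equivalently, $Mh=O(\lambda^j)$. Let $\mathcal P_j$ be the space of real polynomial vectors of order at most $j$. Put $a=2r+n+3$. For $q\in\mathcal P_a$ and $i=1,2$, define

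$$\varphi_i(\lambda)=q(\delta_i/\lambda)^\top\Phi_i(\lambda)q(\lambda),\qquad\mathcal Z_i=\{\lambda:|\lambda|>1,\ \varphi_i(\lambda)=0\}.$$

**Lemma B.1.** *There is $q\in\mathcal P_a$ with the following properties.*

1. *$q$ has no zero in $\mathbb C$, $q\notin\mathcal P_{a-1}$, and $q(\mu)\in\mathbb Cw_\mu$ for $\mu\in\mathcal F$.*
2. *Each $\mathcal Z_i$ consists of exactly $a$ simple zeros.*
3. *$\mathcal F\subset\mathcal Z_1$, and $\mathcal Z_1\cap\mathcal Z_2$ consists of the poles of $K_2$ and the tied poles. If $\mu\in\mathcal Z_2\setminus\mathcal F$, then $\mu/\delta_1\notin\mathcal Z_1$.*
4. *The vector $\bar u=Gq(0)$ has no zero entry, and $\Lambda_1^\top\bar u,\Lambda_2^\top\bar u$ are independent.*

*Proof.* Call the $2r$ points $\mu$ and $\delta_1/\mu$, $\mu\in\mathcal F$, the *nodes*. Let $\mathcal L\subset\mathcal P_a$ be defined by

$$q(\mu)\in\mathbb Cw_\mu,\qquad q(\delta_1/\mu)\in g_1(\mu)^\perp\qquad(\mu\in\mathcal F).$$

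These subspaces are nonzero because $m\ge2$. Each component of $q$ has at least $2r+4$ coefficients. By Hermite interpolation in the complexification of $\mathcal L$, the node values range independently over these subspaces, and four further values, first derivatives or leading coefficients can be prescribed freely.

*Generic* will mean outside a proper algebraic subset of the complexification. Generic real points are dense. We use the following dimension count.

> (G) Suppose that a condition is algebraic in a parameter and in $\lambda$. Suppose that its codimension in the parameter is at least two for all but finitely many $\lambda$, and at least one for each $\lambda$ under consideration. Then a generic parameter satisfies it at none of the $\lambda$ under consideration.

*Zeros and degree.* The condition $q(\lambda)=0$ has codimension $m$ away from the nodes and positive codimension at the nodes. So a generic $q$ has no zero. By (B.2), the coefficients of $\lambda^{n_l}$ in the columns of $O_i$ form an invertible matrix. By (B.3), the coefficient of $\lambda^a$ in $\varphi_i$ is then a nondegenerate bilinear form in $q(0)$ and the leading coefficients of $q$. It is generically nonzero.

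*Multiple zeros.* Put $q_+=q(\lambda)$ and $q_-=q(\delta_i/\lambda)$, and let $q_\pm'$ be the values of $q'$ at these points. Then

$$\varphi_i=q_-^\top\Phi_iq_+,\qquad\varphi_i'=-\delta_i\lambda^{-2}(q_-')^\top\Phi_iq_++q_-^\top\Phi_i'q_++q_-^\top\Phi_iq_+'.$$

For all but finitely many $\lambda$, the four vectors are free and $\Phi_i$ is invertible. The first quadratic form then has rank $2m\ge4$ and is irreducible, and the second is not a multiple of it. So $\varphi_i=\varphi_i'=0$ has codimension two.

For any $|\lambda|>1$, choose allowed nonzero $q_\pm$. If $\varphi_i'$ vanished for all $q'_\pm$, we would have $\Phi_iq_+=0$, $q_-^\top\Phi_i=0$ and $q_-^\top\Phi_i'q_+=0$. Then $\det\Phi_i$ would have a multiple zero, which is impossible. By (G), the zeros in $\mathcal Z_i$ are generically simple.

*Common zeros.* For all but finitely many $\lambda$, the form $\varphi_2(\lambda)$ is irreducible, and neither $\varphi_1(\lambda)$ nor $\varphi_1(\lambda/\delta_1)$ is a multiple of it. If $\delta_1<1$, this holds because they involve other values of $q$. If $\delta_1=1$, it holds because $\Phi_1$ and $\Phi_2$ are nonproportional.

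For every $\lambda\notin\mathcal F$ with $|\lambda|>1$, the value $q(\lambda)$ is free and $\Phi_2(\lambda)$ is invertible. So $\varphi_2(\lambda)$ is not the zero form. By (G), generically $\varphi_1(\mu)\varphi_1(\mu/\delta_1)\ne0$ for all $\mu\in\mathcal Z_2\setminus\mathcal F$.

*Fixed poles.* For $\mu\in\mathcal F$, we have $\varphi_1(\mu)=0$ by construction. Generically, $\varphi_2(\mu)$ is a nonzero multiple of $q(1/\mu)^\top g_2(\mu)$. If $\delta_1<1$, then $1/\mu$ is not a node, by nonresonance. If $\delta_1=1$, then $q(1/\mu)$ ranges over $g_1(\mu)^\perp$. So generically $\varphi_2(\mu)=0$ exactly when $g_2(\mu)=0$ or $\mu$ is tied. This proves property 3. Property 4 is generic because $q(0)$ is free and $\Lambda_1,\Lambda_2$ are invertible and nonproportional.

*Number of zeros.* Let $\omega$ be the monic polynomial whose roots are the nodes. Then $q_*=\omega\operatorname{adj}(O_1)e_1$ belongs to $\mathcal L$. For $q_*$, the function $\varphi_1$ is a positive multiple of $\psi(\lambda)\psi(\delta_1/\lambda)$, where $\psi=\omega\det O_1$. It has no zero in $\delta_1\le|\lambda|\le1$.

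Choose a generic real $q$ close enough to $q_*$ to retain this property. Also, $\varphi_2>0$ on the unit circle because $q$ has no zero. Each $\varphi_i$ has $2a$ nonzero roots, and they are invariant under $\lambda\mapsto\delta_i/\lambda$. Exactly $a$ of them therefore lie outside the unit disk. ∎

Fix this $q$, and define

$$\mathcal M=\mathcal Z_1\cup\mathcal Z_2,\qquad d=|\mathcal M|,\qquad b=d-a,\qquad w_\mu=q(\mu)\quad(\mu\in\mathcal M),$$

$$\pi(\lambda)=\prod_{\mu\in\mathcal M}(1-\lambda/\mu),\qquad\alpha_i(\lambda)=\prod_{\mu\in\mathcal M\setminus\mathcal Z_i}(\lambda-\delta_i/\mu)\quad(i=1,2).$$

By property 3, $r\le b\le a-n$, and $\alpha_1,\alpha_2$ are coprime real polynomials of degree $b$. In particular,

$$d+m-n\le2a-2n+m=L. \tag{B.8}$$

The modes outside $\mathcal F$ are called *free*. We will move their poles and directions slightly, always respecting complex conjugation.

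### B.4. Candidate punishments

For any such family of modes, let $\mathcal V$ be the $d$-dimensional space of real trajectories in their span. Let $\mathcal T_i$ be the $i$-orthogonal complement of $\mathcal V$ in $\mathcal V\oplus\mathcal N$. It has dimension $m$ and depends smoothly on the modes.

Since $\mathcal V$ contains the trajectories of $K_i$, identity (2.5) gives $\mathcal T_i\subset\mathcal H_0$. By (B.7), an element of $\mathcal T_i$ with zero first input is also orthogonal to $\mathcal N$, so it is zero. Hence there is a rational $m\times m$ matrix $T_i(\lambda)$ such that $T_iu_0$ is the unique element of $\mathcal T_i$ with first input $u_0$.

Let $\mathcal R_j$ be the space of real rational vectors of order at most $j$ whose finite poles are simple, lie in $\mathcal M$, and have residues in $\mathbb Cw_\mu$. Partial fractions show that $\mathcal R_0=(\mathcal V\oplus\mathcal N)\cap\mathcal H_0$. Thus

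$$\mathcal T_i=\{\theta\in\mathcal R_0:\theta(\delta_i/\mu)^\top g_i(\mu)=0\text{ for all }\mu\in\mathcal M\}. \tag{B.9}$$

If $h_k\in\mathcal R_{j_k}$, then $\pi\det[h_1,\dots,h_m]$ is a polynomial of degree at most $d-n+\sum_kj_k$, because the residues at each pole are parallel. The polynomial $\pi\det T_i$ is nonzero at $0$. It vanishes at the $d-n$ points $\delta_i/\mu$ for which $\mu$ is not a pole of $K_i$. These zeros are therefore simple, there are no others, and the degree is exactly $d-n$.

Define the *local value* of $h\in\mathcal R_j$ as follows.

- At a finite point outside $\mathcal M$, it is the value of $h$.
- At $\mu\in\mathcal M$, write $h$ in a basis beginning with $w_\mu$, multiply the first coordinate by $\lambda-\mu$, and take the limit.
- At infinity, it is the limit of $(\lambda^{n_l-j}h_l)_l$.

This is the vector bundle viewpoint of Martin and Hermann [16], written in coordinates. By the preceding paragraph, the local value of $T_i$ is invertible everywhere on $\mathbb C\cup\{\infty\}$ except at the $d-n$ points found there. At each point $\delta_i/\mu$, $\mu\in\mathcal M$, its range is $g_i(\mu)^\perp$.

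Now return to the unperturbed modes. The vector $\hat q=q/\pi\in\mathcal R_{-b}$ has a nonzero local value everywhere. Since $\alpha_i(\delta_i/\mu)\varphi_i(\mu)=0$ on $\mathcal M$, (B.9) shows that $\alpha_i\hat q\in\mathcal T_i$ for $i=1,2$. The first input of $\alpha_i\hat q$ is a nonzero multiple of $\bar u$.

**Lemma B.2.** *There is a real matrix $f=[f_1,\dots,f_m]$ such that, with $\theta_k=T_{i(k)}f_k$, the following hold.*

1. *$\theta_i$ is a nonzero constant multiple of $\alpha_i\hat q$ for $i=1,2$.*
2. *The local values of $\hat q,\theta_3,\dots,\theta_m$ are independent everywhere.*
3. *Each tied $\mu$ has some $k\ge3$ with $\theta_k(1/\mu)^\top g_2(\mu)\ne0$.*
4. *The $m$ vectors $\Lambda_{i(k)}^\top f_k$ are independent.*
5. *$f$ is nilpotent. The map from $\kappa\in\mathbb R^m$ to the coefficients of $\lambda,\dots,\lambda^{m-1}$ in $\det(I+\lambda f\operatorname{diag}\kappa)$ has a surjective derivative at $\kappa=\mathbf 1$.*

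*Proof.* Property 1 holds if $f_1,f_2$ are nonzero multiples of $\bar u$. Choose $f_3,\dots,f_m$ in turn, each generically. When $f_k$ is chosen, the local values of $\hat q,\theta_3,\dots,\theta_{k-1}$ span a subspace of codimension at least two. The local value of $T_{i(k)}$ has rank at least $m-1$, and it has rank $m$ outside a finite set. So (G) gives property 2. Property 3 is generic by (B.6). Property 4 is generic by Lemma B.1 and the invertibility of the $\Lambda_i$. All four properties survive nonzero rescaling of the columns.

It remains to find one matrix $f^\circ$ with property 5 whose first two columns are nonzero multiples of $\bar u$. Indeed, we can then make the generic choices near its other columns and rescale by the implicit function theorem. This restores the vanishing of the $m-1$ coefficients and keeps the derivative surjective. The coefficient of $\lambda^m$ vanishes because $f_1$ and $f_2$ are parallel.

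Let $\mathcal D$ represent differentiation on polynomials of degree at most $m-2$, using the values at $1,\dots,m-1$ as coordinates. It is nilpotent. If $\ell_k$ are the Lagrange polynomials, then $(\mathcal D^j)_{kk}=\ell_k^{(j)}(k)$. The polynomial $\ell_k(k+s)$ vanishes at $s=1,\dots,m-1-k$ but not at $s=m-k$. These polynomials are thus independent, and the square matrix with entries $(\mathcal D^j)_{kk}$, $0\le j\le m-2$, is invertible.

The rows of $\mathcal D$ after the first are independent, and their first entries $\ell_1'(k)$ are nonzero. Split the first row as $\mathsf d'+\mathsf d''$, where both summands have nonzero first entries and $\mathsf d'$ is independent of the other rows. Replace the first row by these two rows, and then duplicate the first column. Call the resulting $m\times m$ matrix $f^\circ$. Sylvester's determinant identity gives

$$\det(I+\lambda f^\circ\operatorname{diag}\kappa)=\det(I+\lambda\mathcal D_\kappa).$$

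Here the first row of $\mathcal D_\kappa$ is $\kappa_1\mathsf d'+\kappa_2\mathsf d''$, and for $k\ge2$ its $k$th row is $\kappa_{k+1}$ times that of $\mathcal D$.

Variations with $\kappa_1=\kappa_2$ rescale the rows of $\mathcal D$. They give the derivatives $\sum_{j\ge1}(-1)^{j-1}(\mathcal D^j)_{kk}\lambda^j$, which span $\lambda,\dots,\lambda^{m-2}$. Varying $\kappa_1$ alone changes the coefficient of $\lambda^{m-1}$. So $f^\circ$ has property 5. Its first column has no zero entry, so a diagonal similarity, which preserves property 5, makes its first two columns multiples of $\bar u$. ∎

### B.5. The surjective derivative

We call the unperturbed modes together with this $f$ the *base point*. Rescale $\alpha_i$ so that $\theta_i=\alpha_i\hat q$. Regard

$$\Delta_0=\pi\det[T_{i(1)}f_1,\dots,T_{i(m)}f_m]$$

as a smooth function of the free modes and of $f$. It vanishes at the base point, where its first two columns are pointwise parallel.

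**Lemma B.3.** *At the base point, the derivative of $\Delta_0$ is onto the real polynomials of degree at most $d-n$.*

*Proof.* Let $\chi$ be such a polynomial.

**(a) Representing $\chi$.** Consider the map $h\mapsto\det[q,h,\theta_3,\dots,\theta_m]$ on $\mathcal R_b$. Its values are polynomials of degree at most $d-n$, and $\dim\mathcal R_b\ge m(b+1)+d-n$.

An element of its kernel has the form $\beta\hat q+\sum_{k\ge3}\beta_k\theta_k$ with rational coefficients. By Lemma B.2(2), these coefficients have no finite poles, and $\deg\beta\le2b$, $\deg\beta_k\le b$. The kernel thus has dimension at most $2b+1+(m-2)(b+1)$, so the rank is at least $d-n+1$. Hence some $h\in\mathcal R_b$ satisfies

$$\det[q,h,\theta_3,\dots,\theta_m]=\chi.$$

There are at most $r\le b$ tied poles. By Lemma B.2(3), we can add a term $\sum_{k\ge3}\beta_k\theta_k$, with $\deg\beta_k\le b$, to arrange that

$$h(1/\mu)^\top g_2(\mu)=0\quad\text{for every tied }\mu. \tag{B.10}$$

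**(b) A Bézout equation.** We have $\pi h\in\mathcal P_{d+b}$. The $\alpha_i$ are coprime of degree $b$, and $d-n_l\ge b$. Solving componentwise, we find $\rho_1,\rho_2\in\mathcal P_d$ with

$$\alpha_1\rho_2-\alpha_2\rho_1=\pi h. \tag{B.11}$$

We may add $(\alpha_1\rho,\alpha_2\rho)$ to this solution for any $\rho\in\mathcal P_a$. Since $\alpha_1$ is nonzero at the nodes, we can arrange that $\rho_1$ vanishes at all $2r$ nodes.

**(c) Moving the modes.** For small real $s$, put

$$\mu^s=\mu+s\dot\mu,\qquad w_\mu^s=q(\mu^s)+s\frac{\rho_1(\mu)}{\alpha_1(\mu)},\qquad\nu_i^s=(\alpha_i+s\gamma_i)q+s\rho_i\quad(i=1,2).$$

The numbers $\dot\mu$ and the scalar polynomials $\gamma_i$ of degree at most $b$ are to be chosen. We take $\dot\mu=0$ on $\mathcal F$, so the fixed modes do not move.

By (B.9), a vector $\nu\in\mathcal P_d$ is the numerator of an element of the perturbed space $\mathcal T_i^s$ exactly when

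$$\nu(\mu^s)\wedge w_\mu^s=0,\qquad\nu(\delta_i/\mu^s)^\top\Phi_i(\mu^s)w_\mu^s=0\qquad(\mu\in\mathcal M). \tag{B.12}$$

We make $\nu_i^s$ satisfy these equations up to $O(s^2)$. The first equation holds to this order because (B.11) gives

$$\frac{\rho_2(\mu)}{\alpha_2(\mu)}-\frac{\rho_1(\mu)}{\alpha_1(\mu)}\in\mathbb Cq(\mu).$$

Put $\zeta=\delta_i/\mu$ and $\dot\zeta=-\delta_i\dot\mu/\mu^2$. The left side of the second equation vanishes at $s=0$, and its derivative there is

$$\big(\gamma_i(\zeta)+\alpha_i'(\zeta)\dot\zeta\big)\varphi_i(\mu)+\alpha_i(\zeta)\varphi_i'(\mu)\dot\mu+\rho_i(\zeta)^\top g_i(\mu)+\frac{\alpha_i(\zeta)}{\alpha_1(\mu)}q(\zeta)^\top\Phi_i(\mu)\rho_1(\mu). \tag{B.13}$$

We make (B.13) vanish by treating three cases in order.

- *A free pole in $\mathcal Z_i$.* Here $\varphi_i(\mu)=0$ and $\alpha_i(\zeta)\varphi_i'(\mu)\ne0$, so we solve for $\dot\mu$. Each free pole lies in exactly one $\mathcal Z_i$, so no conflict arises.
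- *A fixed pole in $\mathcal Z_i$.* Only the term $\rho_i(\zeta)^\top g_i(\mu)$ remains. For $i=1$, it vanishes because $\zeta$ is a node. For $i=2$, either $g_2(\mu)=0$ or $\mu$ is tied. In the tied case $\zeta$ is a node, so (B.11) makes $\rho_2(\zeta)$ a multiple of $h(\zeta)$, and (B.10) applies.
- *A pole outside $\mathcal Z_i$.* Here $\varphi_i(\mu)\ne0$, so we solve for $\gamma_i(\zeta)$. This prescribes $\gamma_i$ at $b$ distinct points.

All choices respect conjugation.

**(d) Conclusion.** The left sides of (B.12), together with $\nu(0)$, define an injective linear map on $\mathcal P_d$ that depends smoothly on $s$. Taking $f_i^s=G\nu_i^s(0)$ therefore gives $\pi^sT_i^sf_i^s=\nu_i^s+O(s^2)$ for $i=1,2$. Keep $f_3,\dots,f_m$ fixed. By (B.11),

$$\nu_1^s\wedge\nu_2^s=s\,\pi\,q\wedge h+O(s^2).$$

Hence $\Delta_0=s\det[q,h,\theta_3,\dots,\theta_m]+O(s^2)=s\chi+O(s^2)$ along this curve. ∎

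### B.6. The equilibrium

Let the free modes and $f$ vary near the base point, and let $\epsilon$ be a small real number.

**(a) Adding $m$ fast modes.** Define $\Xi\in\mathbb R^{m\times m}$ by

$$e_k^\top\Lambda\Xi=-\delta_{i(k)}f_k^\top\Lambda_{i(k)},\qquad k=1,\dots,m. \tag{B.14}$$

It exists by Assumption 3.1 and is invertible by Lemma B.2(4).

In a smoothly varying real basis, write the elements of $\mathcal V$ as $(Y_{\mathcal V}F_0^t\xi)_t$. The matrix $F_0$ is invertible and Schur stable. Let $[A\ B]^\dagger$ be a right inverse of $[A\ B]$. For small $\epsilon$, the linear equation

$$Y_\epsilon=Y_0+\epsilon[A\ B]^\dagger[I\ 0]Y_\epsilon\Xi^{-1}$$

has a unique solution, which is smooth in all parameters. Put

$$F=\operatorname{diag}(F_0,\epsilon\Xi^{-1}),\qquad Y=[Y_{\mathcal V}\ \ Y_\epsilon]=\operatorname{col}(X,V),$$

where $X$ has $n$ rows. Then $F$ is Schur stable and $XF=AX+BV$. So each $\xi\in\mathbb R^{d+m}$ represents a trajectory $(YF^t\xi)_t$. At $\epsilon=0$, this is an isomorphism onto $\mathcal V\oplus\mathcal N$. The Gram matrices

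$$\Sigma_i=\sum_t\delta_i^t(F^t)^\top Y^\top W_iYF^t$$

are therefore smooth and positive definite near the base point.

**(b) The incentive equations.** Define $\hat\Pi\in\mathbb R^{(d+m)\times m}$ by

$$\delta_i(\hat\Pi e_k)^\top\Sigma_i=-\operatorname{col}(0,e_k)^\top W_iY\operatorname{diag}(\epsilon F_0^{-1},\Xi),\qquad i=i(k).$$

This matrix is smooth through $\epsilon=0$. At $\epsilon=0$, the first $d$ equations say that $\hat\Pi e_k$ represents an element of $\mathcal T_i$. By (B.7) and (B.14), the last $m$ say that its first input is $f_k$. Thus it represents $T_if_k$.

For $\epsilon\ne0$, put $\Pi=\hat\Pi/\epsilon$. Since $\operatorname{diag}(\epsilon F_0^{-1},\Xi)=\epsilon F^{-1}$, we obtain

$$\operatorname{col}(0,e_k)^\top W_iY+\delta_i(\Pi e_k)^\top\Sigma_iF=0,\qquad i=i(k). \tag{B.15}$$

Apply (B.15) to the coordinates of the trajectory of $K_i$ from an arbitrary state $x$. By (2.5),

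$$\operatorname{col}(0,e_k)^\top W_i\operatorname{col}(x,K_ix)+\delta_i(X\Pi e_k)^\top P_iA_ix=0.$$

By (2.4), the same equation holds with $Be_k$ in place of $X\Pi e_k$. Since $P_iA_i$ is invertible, it follows that $X\Pi=B$.

Put $Z=F-\Pi V$. Then $XZ=AX$, and $X$ is onto. Let $Z_0$ be the restriction of $Z$ to $\ker X$, which has dimension $d+m-n$.

**(c) Making $Z_0$ nilpotent.** We have $\det(I-\lambda Z)=\det(I-\lambda A)\det(I-\lambda Z_0)$. Hence, for $\epsilon\ne0$,

$$\epsilon^m\det(I-\lambda Z_0)=\frac{\det(I-\lambda F)}{\det(I-\lambda A)}\det\!\big(\epsilon I+\lambda V(I-\lambda F)^{-1}\hat\Pi\big), \tag{B.16}$$

$$\det(I-\epsilon\lambda Z_0)=\frac{\det(I-\epsilon\lambda F)}{\det(I-\epsilon\lambda A)}\det\!\big(I+\lambda V(I-\epsilon\lambda F)^{-1}\hat\Pi\big). \tag{B.17}$$

The Taylor coefficients in $\lambda$ of both right sides are smooth in all parameters, including at $\epsilon=0$. There, the $k$th column of $V(I-\lambda F)^{-1}\hat\Pi$ is $[0\ I]MT_{i(k)}f_k$. By (B.2) with $K=0$, the two right sides become $\lambda^m(\det G)\Delta_0$ and $\det(I+\lambda f)$.

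Consider two groups of equations:

1. the coefficients of $\lambda,\dots,\lambda^{m-1}$ in (B.17) vanish;
2. the coefficients of $\lambda^m,\dots,\lambda^{m+d-n}$ in (B.16) vanish.

Both groups hold at the base point with $\epsilon=0$. By Lemma B.3, the second group has a surjective derivative in the free modes and $f$. Rescaling the columns of $f$ keeps $\Delta_0=0$, and by Lemma B.2(5) it moves the first group in any direction. The joint derivative is therefore surjective.

The implicit function theorem gives a solution near the base point for every small $\epsilon\ne0$. At this solution $\det(I-\lambda Z_0)=1$. By (B.8), $Z_0^L=0$.

**(d) The strategies.** Let $\iota x$ be the coordinates of the trajectory of $K_0$ from $x$. Then $X\iota=I$, $V\iota=K_0$ and $F\iota=\iota A_0$. For $T_{\rm ini}\ge L$, define the following linear function of the window:

$$\xi_t=\iota x_t+\sum_{s=1}^LZ^{s-1}(\Pi-\iota B)(u_{t-s}-K_0x_{t-s}).$$

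The columns of $\Pi-\iota B$ lie in $\ker X$, so $X\xi_t=x_t$ and $Z^L(\Pi-\iota B)=0$. Using $Z\iota=\iota A_0-\Pi K_0$, we obtain, for arbitrary inputs,

$$\xi_{t+1}=Z\xi_t+\Pi u_t=F\xi_t+\Pi(u_t-V\xi_t).$$

The profile $u_t=V\xi_t$ is (3.2) with

$$\Gamma_s=VZ^{s-1}(\Pi-\iota B).$$

Its plays are $(YF^t\xi_0)_t$, so it is admissible. The trajectory $\sigma_k$ begins with $\operatorname{col}(0,e_k)$ and continues from $\xi_1=\Pi e_k$. Thus (B.15) gives condition (c) of Lemma 2.3, and the profile is an FNE. ∎

## Appendix C. Proof of Theorem 3.3

**Part 1.** We use the normalization of Appendix B. By pole placement, the admissible gains that are not regular lie in a proper algebraic set. This proves the first assertion when the discount factors differ.

Suppose that they are equal, and let $K_0$ be regular. Any small change of its modes that respects conjugation defines a nearby gain, because the state parts of the vectors $M(\mu)w_\mu$ remain a basis. The matrices $\Phi_1(\mu),\Phi_2(\mu)$ are invertible and nonproportional for all but finitely many $\mu$. So $\Phi_1(\mu)w$ and $\Phi_2(\mu)w$ are independent for generic $(\mu,w)$. By (B.5), the regular gains satisfying (3.1) are dense among the admissible gains. They form an open semialgebraic set, so its complement in the admissible gains has measure zero.

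The eigenvalues of $A_0$ are closed-loop eigenvalues of any FNE that sustains a regular $K_0$. Each FNE has finitely many of these, so there is a continuum of FNEs.

**Part 2.** Define

$$\chi_i(z)=\det\begin{bmatrix}0&[A-zI\ \ B]\\ [\delta_izA-I\ \ \delta_izB]^\top&W_i\end{bmatrix}.$$

Its coefficients are polynomials in the parameters. Row and column operations using (2.4) give

$$\chi_i(z)=\pm\det\Omega_i\,\det(zI-A_i)\det(I-\delta_izA_i).$$

Part 2 of Assumption 3.1 therefore holds whenever $\prod_i\chi_i$ has $2Nn$ nonresonant roots. By symmetry in the roots, this is the nonvanishing of a polynomial in the parameters. With $Y_0=\operatorname{col}(-A^{-1}B,I)$, part 3 is also a nonvanishing condition on rational functions. It suffices to give one example with $D=0$.

Take $A=\operatorname{diag}(a_1,\dots,a_n)$ with generic $a_k\in(0,1)$, and let all entries of $B$ and $C$ equal one. Take $Q^i=\kappa_iI$, and choose the $R^i\succ0$ pairwise nonproportional. Then $\Lambda_i=R^i$, so part 3 holds. With $g(z)=\sum_k(z-a_k)^{-1}$, the polynomial $\chi_i$ is proportional to

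$$\det(zI-A)\det(I-\delta_izA)\big[1+c_i\kappa_i\,g(z)\,g(1/(\delta_iz))\big],\qquad c_i>0.$$

At $\kappa_i=0$, its roots $a_k$ and $1/(\delta_ia_k)$ are nonresonant, by the choice of the $a_k$. For small $\kappa_i$, each root is analytic in $\kappa_i$. Each is nonconstant because $g(1/(\delta_ia_k))>0$. We can therefore choose small positive $\kappa_1,\dots,\kappa_N$ in turn so that the combined list is nonresonant. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Let $U$ be a window whose current state is zero, and suppose that the play from $\mathsf AU$ is zero. The play from $U$ is then $\sum_l(\mathsf KU)_l\sigma_l$. Lemma 2.3 gives $H\mathsf KU=0$, so $\mathsf KU=0$ and this play is also zero.

The map $\mathsf A$ preserves the windows with zero current state, and $\mathsf A^{T_{\rm ini}}$ annihilates them. Backward induction shows that $\mathsf K$ vanishes on all of them. Hence $\mathsf KU_t=Kx_t$ for some $K$. Every state arises from a window, because $[A\ B]$ has full row rank. So $K$ is an FNE of the known-dynamics game. ∎

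**Theorem 4.2.** In part 1, optimality of the play $\tau$ gives $\omega_1\langle\cdot,\tau\rangle_1+\omega_2\langle\cdot,\tau\rangle_2=0$ on $\mathcal H_0$. By Lemma 2.4, both functionals vanish. By (2.5), $\tau$ is generated by both solo gains.

In part 2, the functionals coincide for every play of an FNE, so Lemma 2.4 shows that $K_1$ generates every play. Conversely, $u_t=K_1x_t$ minimizes the common cost and is an FNE. ∎
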